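# A SHORT PROOF THAT LOOKAHEAD CONVERGES ON SMOOTH NON-CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wang, Tantia, Ballas and Rabbat showed that the Lookahead optimizer, run on top of stochastic gradient descent, approaches stationarity on smooth non-convex functions at the rate $\mathcal{O}(1/\sqrt K)$. This note gives a simpler proof of their two theorems, with the same step-size range and the same constants. One increasing scalar sequence controls the drift of the fast model, through a one-line induction. The proof needs no multi-agent reformulation, no decomposition of the accumulated gradient into signal and noise, and no rearrangement of double sums.

***Index Terms*—** Lookahead optimizer, stochastic gradient descent, non-convex optimization.

## 1. INTRODUCTION

Fitting a neural network to $m$ training examples leads to the problem

$$\min_{x\in\mathbb R^d} f(x),\qquad f(x)=\frac1m\sum_{i=1}^m f_i(x), \tag{1}$$

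in which the losses $f_i$ are generally non-convex. Stochastic gradient descent (SGD) moves from $x_k$ to $x_k-\gamma_k g_k$, where $g_k=g(x_k;\xi_k)$ is a gradient estimate computed from a fresh sample $\xi_k$. Write $\mathcal F_k$ for the $\sigma$-algebra generated by $\xi_0,\dots,\xi_{k-1}$. The usual assumptions on the estimate [1] are

$$\mathbb E[g_k\mid\mathcal F_k]=\nabla f(x_k), \tag{2}$$

$$\mathbb E\big[\|g_k-\nabla f(x_k)\|^2\mid\mathcal F_k\big]\le\sigma^2. \tag{3}$$

Zhang et al. [2] introduced Lookahead, which takes several steps of a base optimizer and then keeps only a fraction of the displacement. They analyzed it on quadratics. Wang et al. [3] treated general smooth functions by writing the method as a system of two agents. Their analysis of SlowMo [4, Appendix D.5] recovers the bound as a special case, with an extra factor of 4 in one term. Chavdarova et al. [5] use the link with local SGD to obtain complexity bounds for tuned step sizes, up to constant factors. Pushkin and Barba [6] extend the argument of [3] to nested Lookahead. The proof in [3] is the simplest earlier proof of the exact statement that we know of.

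This note proves the theorems of [3] from first principles by a shorter argument. We keep the auxiliary sequence and the descent step of [3], which belong to the perturbed-iterate method [7, 8]. The simplification is in the drift estimate, which is the part that goes beyond the standard analysis of SGD. We start a running total at $\sigma^2$ and add the mean squared gradient norm at each step. The squared drift after $l$ steps is then at most $2l$ times this total, by an induction that fits on one line. Since the total only increases, the sum over $l$ is immediate.

One-step drift recursions are familiar from local and delayed SGD [9, 10]. There, Young's inequality is applied with a weight fixed by the period and the recursion is unrolled into a geometric series, at the cost of a constant factor. The induction below needs no unrolling and gives exactly the constants of [3].

## 2. THE LOOKAHEAD OPTIMIZER

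Algorithm 1 describes Lookahead with SGD as the base optimizer, using a single iteration counter. We call $x_k$ the *fast model* and $z_k$ the *slow model*. The iterations $t\tau,\dots,t\tau+\tau-1$ form *round* $t$, and the two models agree at the start of every round.

> **Algorithm 1:** Lookahead [2] with SGD steps
>
> **Input:** starting point $x_0=z_0$; slow learning rate $\alpha\in(0,1]$; round length $\tau\ge1$; fast learning rates $\gamma_k$.
>
> **for** $k=0,1,2,\dots$
>
> - Compute $\tilde x=x_k-\gamma_k g_k$.
> - If $\tau$ divides $k+1$, set $x_{k+1}=z_{k+1}=z_k+\alpha(\tilde x-z_k)$.
> - Otherwise, set $x_{k+1}=\tilde x$ and $z_{k+1}=z_k$.

As in [3], the rates $\gamma_k\ge0$ are deterministic and do not change during a round.

## 3. CONVERGENCE ANALYSIS

The theorems of [3] concern the point

$$y_k=\alpha x_k+(1-\alpha)z_k, \tag{4}$$

which is where the slow model would land if the current round were cut short.

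Consider a round with starting point $z$ and rate $\gamma$. Count iterations from the start of this round, and put $s_l=g_0+\dots+g_{l-1}$, with $s_0=0$. Then

$$x_l=z-\gamma s_l\quad(0\le l<\tau),\qquad y_l=z-\alpha\gamma s_l\quad(0\le l\le\tau). \tag{5}$$

The case $l=\tau$ of the second formula is the slow update.

### 3.1. Main Results

Throughout, we assume (2) and (3), that $f\ge f_{\inf}>-\infty$, and that $f$ is $L$-smooth:

$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|\qquad\text{for all }x,y\in\mathbb R^d. \tag{6}$$

(The gradient signs are missing in [3, (11)], but (6) is the condition described and used in that paper.) Set $\Delta=f(y_0)-f_{\inf}$. The step-size condition of [3] is

$$c_k:=1-\alpha\gamma_kL-(1-\alpha)^2\gamma_k^2L^2\tau(\tau-1)\ \ge\ 0\qquad\text{for all }k. \tag{7}$$

**Theorem 1** (Diminishing learning rate; [3, Theorem 1])**.** *If (7) holds, $\sum_t\gamma_{t\tau}=\infty$ and $\sum_t\gamma_{t\tau}^2<\infty$, then*

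$$\liminf_{k\to\infty}\mathbb E\|\nabla f(y_k)\|^2=0.$$

The further hypothesis $\sum_t\gamma_{t\tau}^3<\infty$ listed in [3] follows from square summability.

**Theorem 2** (Fixed learning rate; [3, Theorem 2])**.** *If $\gamma_k\equiv\gamma>0$ satisfies (7), then for every $K\ge1$,*

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(y_k)\|^2\le\frac{2\Delta}{\alpha\gamma K}+\alpha\gamma L\sigma^2+(1-\alpha)^2\gamma^2L^2\sigma^2(\tau-1). \tag{8}$$

*For $\gamma=1/\sqrt K$, which satisfies (7) once $K$ is large enough, the right side equals*

$$\frac{2\Delta+\alpha^2L\sigma^2}{\alpha\sqrt K}+\frac{(1-\alpha)^2L^2\sigma^2(\tau-1)}{K}=\mathcal O\Big(\frac1{\sqrt K}\Big). \tag{9}$$

The proof in [3] takes $K$ to be a multiple of $\tau$. The proof below covers every $K$.

The introduction of [3] phrases these results in terms of $x_k$, and with a limit in place of the lower limit. That version also holds. We record it separately, since the two theorems do not depend on it.

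**Corollary 3.** *Under the hypotheses of Theorem 1, $\mathbb E\|\nabla f(\cdot)\|^2$ tends to zero along each of the sequences $x_k$, $y_k$ and $z_k$. With the fixed rate $\gamma=1/\sqrt K$, we also have $\frac1K\sum_{k<K}\mathbb E\|\nabla f(x_k)\|^2=\mathcal O(1/\sqrt K)$.*

### 3.2. Proofs of Main Theorems

For a random vector $w$, let $|w|=(\mathbb E\|w\|^2)^{1/2}$ be its root-mean-square norm. Abbreviate

$$u_k=\nabla f(y_k),\qquad v_k=\nabla f(x_k),\qquad F_k=\tfrac2\alpha\,\mathbb E f(y_k).$$

By (6), $\nabla f$ grows at most linearly and $f$ at most quadratically, so (3) and induction on $k$ show that all the expectations below are finite. Expanding the square and using (2) and (3) gives

$$|w+g_k|^2\le|w+v_k|^2+\sigma^2\qquad\text{for square-integrable, }\mathcal F_k\text{-measurable }w. \tag{10}$$

Fix a round and index it as in (5).

**Drift.** Define the running total $W_0=\sigma^2$, $W_{l+1}=W_l+|v_l|^2$. We claim that

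$$|s_l|^2\le 2l\,W_l. \tag{11}$$

This holds for $l=0$. If it holds for $l$, then

$$|s_{l+1}|^2\le\big(\sqrt{2l}\,\sqrt{W_l}+|v_l|\big)^2+\sigma^2\le(2l+1)W_{l+1}+\sigma^2\le(2l+2)W_{l+1}.$$

The first inequality is (10) followed by the triangle inequality. The second is Cauchy–Schwarz in $\mathbb R^2$, and the third is $\sigma^2\le W_{l+1}$.

Put $\rho=(1-\alpha)^2\gamma^2L^2$. By (5), (6) and (11), we have $|u_l-v_l|^2\le\rho|s_l|^2\le2l\rho W_n$ whenever $l<n\le\tau$. Hence

$$\sum_{l<n}|u_l-v_l|^2\le\rho\,n(n-1)W_n\le n\rho(\tau-1)\sigma^2+\rho\tau(\tau-1)\sum_{l<n}|v_l|^2. \tag{12}$$

**Descent.** Integrating (6) along a segment gives $f(y+h)\le f(y)+\langle\nabla f(y),h\rangle+\frac L2\|h\|^2$. Apply this to $y_{l+1}=y_l-\alpha\gamma g_l$, and take expectations using (2) and (10) with $w=0$:

$$\begin{aligned}F_{l+1}-F_l&\le\gamma\Big[-2\,\mathbb E\langle u_l,v_l\rangle+\alpha\gamma L\big(|v_l|^2+\sigma^2\big)\Big]\\&=\gamma\Big[\,|u_l-v_l|^2-|u_l|^2-(1-\alpha\gamma L)|v_l|^2+\alpha\gamma L\sigma^2\Big].\end{aligned} \tag{13}$$

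**Summation.** Sum (13) over $l<n$ and insert (12). With $c$ denoting the value of (7) in this round,

$$\gamma\sum_{l<n}\big(|u_l|^2+c\,|v_l|^2\big)\le F_0-F_n+n\gamma\sigma^2\big(\alpha\gamma L+\rho(\tau-1)\big).$$

Return to the global counter and add these inequalities over the rounds that make up the first $K$ iterations, the last of which may be incomplete. The $F$ terms telescope to $F_0-F_K\le2\Delta/\alpha$, so

$$\sum_{k<K}\gamma_k\big(|u_k|^2+c_k|v_k|^2\big)\le\frac{2\Delta}\alpha+\sigma^2\sum_{k<K}\Big(\alpha L\gamma_k^2+(1-\alpha)^2L^2(\tau-1)\gamma_k^3\Big). \tag{14}$$

By (7), the terms $c_k|v_k|^2$ may be dropped. Under the hypotheses of Theorem 1, the right side stays bounded while $\sum_k\gamma_k=\infty$. Hence $\liminf_k|u_k|^2=0$, which is Theorem 1. For a fixed rate, dividing (14) by $\gamma K$ gives (8), and substituting $\gamma=1/\sqrt K$ gives (9). This proves Theorem 2. ∎

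**Proof of Corollary 3.** If $\gamma=1/\sqrt K$ and $K$ is large, then $c_k\ge\frac12$, so (14) bounds the average of $|v_k|^2$ by twice (9).

In the setting of Theorem 1, we have $\gamma_k\to0$ and $c_k\to1$, so (14) gives $\sum_k\gamma_k(|u_k|^2+|v_k|^2)<\infty$. To obtain a limit we use the classical observation that the gradient varies slowly (compare [11]). Let $p_k=\min\{1,|u_k|\}$. Then

$$p_k-p_{k+1}\le|u_{k+1}-u_k|\le\alpha L\gamma_k\big(|v_k|+\sigma\big),$$

and convexity of the cube on $[0,\infty)$ yields

$$p_k^3-p_{k+1}^3\le3p_k^2(p_k-p_{k+1})\le3\alpha L\gamma_k\big(|u_k||v_k|+\sigma|u_k|^2\big)=:\delta_k.$$

The $\delta_k$ are summable, so $p_k^3+\sum_{j<k}\delta_j$ is bounded and non-decreasing. Thus $p_k$ converges, and by Theorem 1 its limit is zero. This proves the claim for $y_k$, and hence for $z_k=y_{\tau\lfloor k/\tau\rfloor}$.

Finally, (5), (6) and (11) give

$$|u_k-v_k|^2\le2\tau L^2\Big(\gamma_k^2\sigma^2+\sum_{j=\tau\lfloor k/\tau\rfloor}^{k-1}\gamma_j^2|v_j|^2\Big)\longrightarrow0,$$

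which proves the claim for $x_k$. ∎

## 4. CONCLUSIONS

Both theorems of Wang et al. follow from the usual descent inequality and a one-line induction. The descent step (13) is theirs, and the estimate (11) is equivalent to [3, (30)]. The new elements are the way that estimate is proved and the way it is summed. Three parts of the original argument are no longer needed:

- The parameter matrix, the synchronization matrices and their common eigenvector [3, (4)–(7)] are replaced by the explicit formula (5).
- The splitting of the accumulated gradient into noise and mean, with a separate estimate for each and an orthogonality argument across iterations [3, (28)–(31)], is replaced by the induction. Its only probabilistic input is the one-step inequality (10), which the descent step also uses.
- The exchange of a double sum, the evaluation of the resulting weights and their maximization [3, (32)–(38)] are replaced by the inequality $W_l\le W_n$.

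Like [3], this note treats only SGD as the base optimizer.
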